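\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\subsection*{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title[The ambient dimension costs $\log^*d$]{The Ambient Dimension Costs $\log^* d$ in Differentially Private Low-dimensional Synthetic Data}
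\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
He, Strohmer, Vershynin and Zhu generate private synthetic data for $n$ points in $[0,1]^d$ with a Wasserstein error bounded by the spectral tail $\tau$ of the covariance matrix beyond rank $k$, plus terms that grow polynomially in $d$. They ask for the optimal dependence on $d$. We show that under $(\e,\delta)$-differential privacy it is the iterated logarithm. Even for data within distance $o(1)$ of a line, every algorithm has constant error unless $\e n\gtrsim\log^*d$. For $k\ge2$, the error is at least of order $\min\{1,k\log^*d/(\e n)\}$. Conversely, we give a polynomial-time algorithm whose error depends on $d$ only through a term linear in $\log^*d$. Once $\e n$ exceeds a polynomial in $\log^*d$ and $\log(n/\delta)$, its error is $O(\tau+(\e n)^{-1/k})$ for $k\geq 2$, with an absolute constant, and this is minimax optimal in high dimension. For data lying exactly on a subspace, the dependence on $d$ disappears.
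\end{abstract}

\maketitle

\section{Introduction}

A private synthetic dataset is released once and then used in place of the sensitive records for analyses that need not be known in advance. The usual privacy requirement is the following.

\begin{definition}[Differential privacy \cite{DR}]
A randomized algorithm $\cM$ is $(\e,\delta)$-differentially private, or $(\e,\delta)$-DP, if
\[\Prob\{\cM(\bX)\in S\}\le e^\e\,\Prob\{\cM(\bX')\in S\}+\delta\]
for every measurable $S$ whenever $\bX'$ is obtained from $\bX$ by replacing one record. The case $\delta=0$ is called pure privacy, or $\e$-DP.
\end{definition}

Accuracy in the 1-Wasserstein distance preserves all Lipschitz statistics at once. On the cube $[0,1]^d$ with the $\ell^\infty$ metric and $d\ge2$, the best possible error is of order $(\e n)^{-1/d}$ \cite{BSV,HVZ}, which is useless for large $d$. He, Strohmer, Vershynin and Zhu \cite{HSVZ} showed how to exploit closeness to an unknown $k$-dimensional affine subspace. Let $\sigma_1(\bM)\ge\sigma_2(\bM)\ge\cdots$ be the eigenvalues of the covariance matrix $\bM=\frac1{n-1}\sum_i(X_i-\overline X)(X_i-\overline X)^{\mathsf T}$, and put
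\[\tau_k(\bX)=\Big(\sum_{i>k}\sigma_i(\bM)\Big)^{1/2}.\]
For $k\ge2$, and with no assumption on spectral gaps, their $\e$-DP algorithm outputs $\bY$ with
\begin{equation}\label{eq:source}
\E W_1(\mu_\bX,\mu_\bY)\lesssim\tau_k(\bX)+\sqrt{\frac{kd^{2.5}}{\e n}}+\sqrt{\frac dk}\,(\e n)^{-1/k}.
\end{equation}
They leave open the optimal dependence on $d$.

Under pure privacy, a polynomial dependence cannot be avoided. The packing argument \cite{HT}, applied to the $2^d$ datasets made of $n$ copies of one vertex, shows that small error requires $\e n\gtrsim d$. This obstruction vanishes when $\delta>0$, and an exact subspace can then be learned from a number of records independent of $d$ \cite{SS}. It is therefore natural to hope that \eqref{eq:source} holds under $(\e,\delta)$-DP with no $d$ in it at all.

We prove that this is false, and that it fails by exactly an iterated logarithm. Such a dependence is familiar for problems that are sensitive to the order of the records, where it involves the size of the domain \cite{BNSV}. Here the domain is bounded and we ask only for constant additive accuracy. The iterated logarithm comes from the dimension.

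\paragraph{Notation}
We write $\Omega=[0,1]^d$ and $\bX=[X_1,\dots,X_n]\in\Omega^n$, and $\mu_\bX$ is the empirical measure. As in \cite{HSVZ}, $W_1$ is taken with respect to the $\ell^\infty$ metric. Our $k$ is their $d'$. We always assume $1\le k\le d$ and $\e n\ge2$. The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The quantity $\log^*x$ is the number of times $\log_2$ must be applied to $x$ to reach a value at most $1$.

\paragraph{Organization of the paper}
Section~\ref{sec:main} states the results and Section~\ref{sec:compare} relates them to earlier work. Section~\ref{sec:prelim} lists the facts we quote. The lower bound is proved in Section~\ref{sec:lower}. Sections~\ref{sec:subspace} and~\ref{sec:tree} develop the two stages of the algorithm, and Section~\ref{sec:proof} combines them. Section~\ref{sec:exact} treats data lying exactly on a subspace.

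\subsection{Main results}\label{sec:main}
Define the minimax error
\[\cR_k(\tau)=\inf_{\cM}\ \sup_{\bX\in\Omega^n:\ \tau_k(\bX)\le\tau}\E W_1(\mu_\bX,\mu_{\cM(\bX)}).\]
The infimum is over all $(\e,\delta)$-DP algorithms that output a finite dataset in $\Omega$. They may know $k$ and $\tau$, and their running time is unrestricted.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\e\le1/5$, $0\le\delta\le1/(400n^2)$ and $\exp(-\sqrt{\log d})\le\tau\le1$.
\begin{enumerate}
\item[(a)] If $\e n\le c\log^*d$, then $\cR_k(\tau)\ge c$ for every $k\ge1$.
\item[(b)] For every $k\ge2$,
\[\cR_k(\tau)\gtrsim\min\Big\{1,\ (\e n)^{-1/k}+\frac{k\log^*d}{\e n}\Big\}.\]
If $d\ge100\e n$, then also $\cR_k(\tau)\gtrsim\tau$.
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:main} matches this dependence on $d$. Let
\[\Lambda=\log^*(nd)\log^2(n/\delta),\qquad
\omega_k(N)=\begin{cases}N^{-1/k},&k\ge2,\\ \log^2(N)/N,&k=1.\end{cases}\]

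\begin{theorem}[Upper bound]\label{thm:upper}
Let $0<\e\le1$ and $0<\delta<1$. Algorithm~\ref{alg:main} is $(\e,\delta)$-DP and runs in polynomial time. For every $\bX\in\Omega^n$, its output $\bY\in\Omega^n$ satisfies
\begin{equation}\label{eq:upper}
\E W_1(\mu_\bX,\mu_\bY)\lesssim\tau_k(\bX)+\omega_k(\e n)+\frac{C^k\Lambda}{\e n}.
\end{equation}
The algorithm is not given $\tau_k(\bX)$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Synthetic Data near an Unknown Subspace}\label{alg:main}
\begin{algorithmic}
\State{\bf Input:} $\bX\in\Omega^n$, a target dimension $k$, privacy parameters $\e,\delta$. Put $r=2k+2$.
\State{\bf (Sketch)} Map each $X_i$ to $u_i\in\mathbb Z^r$ with a public Gaussian matrix (Section~\ref{sec:sketch}).
\State{\bf (Anchors)} Privately find $r$ points, each supported by many $u_i$, in terms of which most $u_i$ have bounded coefficients (Section~\ref{sec:anchors}).
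\State{\bf (Regression)} Regress $X_i$ on $u_i$ in random groups. Average the fits with bounded noise to obtain a subspace $\widehat V$ of dimension at most $r$ (Sections~\ref{sec:average} and~\ref{sec:regression}).
\State{\bf (Synthetic data)} Run a pruned tree mechanism in $\widehat V$ (Section~\ref{sec:tree}).
\State{\bf Output:} The resulting $n$ points, clipped to $\Omega$.
\end{algorithmic}
\end{algorithm}

\paragraph{Optimality}
Fix $k$, $\e=1/5$ and a small accuracy $\alpha$. Let $\tau=c\alpha$ and $\delta=1/(400n^2)$. By the two theorems, for large $d$ the least $n$ with $\cR_k(\tau)\le\alpha$ satisfies
\[c\log^*d\le n\le C_{k,\alpha}\log^*d\,(\log\log^*d)^2 .\]

\paragraph{Improved accuracy}
If $k\ge2$ and $\e n\ge\Lambda^4$, then \eqref{eq:upper} reduces to
\begin{equation}\label{eq:clean}
\E W_1(\mu_\bX,\mu_\bY)\lesssim\tau_k(\bX)+(\e n)^{-1/k}.
\end{equation}
Indeed, either $C^k\le(\e n)^{1/4}$ and the last term of \eqref{eq:upper} is at most $(\e n)^{-1/2}$, or $(\e n)^{-1/k}\ge C^{-4}$ and \eqref{eq:clean} is trivial. Both terms of \eqref{eq:clean} are necessary under the hypotheses of Theorem~\ref{thm:lower}(b). For $k=1$, the bound \eqref{eq:upper} has no dependence on $\sigma_1(\bM)$, unlike the corresponding bound in \cite{HSVZ}.

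The factor $\sqrt{d/k}$ in \eqref{eq:source} is described as optimal in \cite{HSVZ}. It reflects the Euclidean size of a section of the cube. In the $\ell^\infty$ metric, the step that produces it can be carried out without this factor even under pure privacy (Proposition~\ref{prop:tree}).

\paragraph{Exact and approximate subspaces}
Proposition~\ref{prop:exact} bounds $\cR_k(0)$ by a quantity that does not involve $d$ and tends to zero with $n$ when $\e$ is fixed and $\delta=1/(400n^2)$. In contrast, for every fixed $n$ and $\tau>0$, we have $\cR_1(\tau)\ge c$ in all sufficiently high dimensions. So the dimension-free error is discontinuous at $\tau=0$.

\paragraph{Running time}
As in \cite{HSVZ}, we allow exact real arithmetic, standard matrix decompositions, and exact sampling from one-dimensional distributions. The running time is polynomial in $n$ and $d$, with an exponent independent of $k$.

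\subsection{Comparison to previous results}\label{sec:compare}

\paragraph{Private synthetic data}
Rates governed by an intrinsic dimension appear in \cite{Don,HSVZ}, and more recently in \cite{He,MAYA}, which also cover nonlinear sets. For example, for covering dimension $s>2$, He \cite{He} obtains a Euclidean error of order $d^{3/2}(d\log(\e n)/\e n)^{1/s}$. The algorithms of \cite{HSVZ,He,MAYA} are purely private, so they need $\e n\gtrsim d$ when the location of the data is unknown. The lower bounds of \cite{BSV,MAYA}, and of \cite{DHZ} for approximate privacy, determine exponents of $\e n$. The term $(\e n)^{-1/k}$ in Theorem~\ref{thm:lower} is of this known type, and the term $\tau$ follows from the same argument. The new lower bound is the one involving $\log^*d$.

\paragraph{Private subspace and mean estimation}
Singhal and Steinke \cite{SS} and Tsfadia \cite{Ts} learn a subspace from a number of records independent of $d$ when the data lie on it exactly, or when there is a multiplicative spectral gap polynomial in $d$. Without such assumptions, the known lower bounds for Euclidean error are polynomial in $d$ \cite{PTU,Ts,GLSUZ}. The inequality \eqref{eq:source} differs in two ways: it assumes no gap, and it compares an $\ell^\infty$ error with a Euclidean tail. The second feature lets us avoid the polynomial lower bounds. The first is what our lower bound exploits, since the top eigenvalue of the hard clusters has an unknown scale.

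\paragraph{Interior points and fingerprinting}
Our lower bound is a reduction from the interior point problem of Bun, Nissim, Stemmer and Vadhan \cite{BNSV}. Encoding an input by distances from a random point is a real-valued form of their induction step, and a related reduction to locating a cluster appears in \cite{NSV}. The link to high dimension uses fingerprinting \cite{BUV,DSSUV} in the form of score identities \cite{CWZ}. Fingerprinting is normally used to contradict privacy directly. We use it to show that a private and accurate output must encode the position of the data along a hidden line, at a resolution far finer than the accuracy requested.

\paragraph{Algorithmic tools}
The algorithm uses the Gaussian range finder \cite{HMT}, the interior point algorithm of Cohen, Lyu, Nelson, Sarl\'os and Stemmer \cite{CLNSS}, and sample-and-aggregate \cite{NRS} with the weighted averaging of \cite{AL,FC}. Bounded noise is due to Dagan and Kur \cite{DK}; we prove the variant for Euclidean sensitivity that we need. Private points deep in a convex hull were constructed in \cite{BMNS,NTY}. Our Lemma~\ref{lem:deep} gives less depth than these works, in return for a simple and fast algorithm. The last stage adapts the hierarchical mechanism of \cite{HVZ}, with pruning in the spirit of \cite{heat,He}.

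\section{Preliminaries}\label{sec:prelim}

\subsection{Differential privacy}
We use the following facts from \cite{DR}. Privacy is preserved by post-processing and by mixing over data-independent randomness. Under adaptive composition, the parameters add. Adding independent $\Lap(\Delta/\e)$ noise to a query of $\ell^1$ sensitivity $\Delta$ is $\e$-DP. An $(\e,\delta)$-DP algorithm is $(g\e,ge^{g\e}\delta)$-DP for changes of $g$ records.

We also use the $\e$-DP algorithm AboveThreshold. It scans $J$ queries of sensitivity $\Delta$ and stops at the first one it judges to exceed a given threshold. With probability at least $1-\beta$, all its judgments are correct up to an additive error $8\Delta\log(2J/\beta)/\e$.

\subsection{The interior point problem}
An \emph{interior point} of $x_1,\dots,x_s$ in an ordered set is an element between $\min_ix_i$ and $\max_ix_i$. Call an algorithm on $s$ records \emph{admissible} if it is $(1/5,1/(50s^2))$-DP.

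\begin{lemma}[{\cite[Theorem 3.2]{BNSV}}]\label{lem:iplower}
There is $c_0>0$ such that, for $1\le s\le c_0\log^*H$, some distribution on $\{1,\dots,H\}^s$ has the following property. On an input drawn from it, every admissible algorithm returns an interior point with probability less than $3/4$.
\end{lemma}

The cited theorem is stated for worst-case inputs. The form above follows from the minimax theorem, since the admissible algorithms on a finite domain form a compact convex set.

\begin{lemma}[\cite{CLNSS}]\label{lem:ipupper}
On an ordered set of size $H$, there is an $(\e,\delta)$-DP algorithm that returns, with probability at least $1-\beta$, an interior point of any multiset of size
\[s\ge C\e^{-1}\log^*H\cdot\log^2\big(\log^*H/(\beta\delta)\big).\]
On $\{1,\dots,H\}$ it can be run in time polynomial in $s$ and $\log H$.
\end{lemma}

\subsection{Wasserstein distance and geometry}
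The distance $W_1(\mu,\nu)$ is the infimum of $\E\|x-y\|_\infty$ over all couplings $(x,y)$ of $\mu$ and $\nu$. It is at most $1$ on $\Omega$. By the Eckart--Young theorem,
\begin{equation}\label{eq:EY}
(n-1)\,\tau_k(\bX)^2=\min_F\sum_{i=1}^n\dist_2(X_i,F)^2,
\end{equation}
where $F$ ranges over $k$-dimensional affine subspaces. We also use the volume bound: a ball of radius $R$ in an $m$-dimensional normed space contains at most $(1+2R/\eta)^m$ points at mutual distances at least $\eta$.

\section{The lower bound}\label{sec:lower}

Fix an $(\e,\delta)$-DP algorithm $\cM$, with parameters as in Theorem~\ref{thm:lower}. Let $g=\lfloor1/(5\e)\rfloor$, so that $1/(10\e)\le g\le n$. Suppose that we take $s\le2n/g$ records, copy each at most $g$ times, fill the remaining positions independently of these records, and run $\cM$. The resulting algorithm on $s$ records is admissible, by group privacy and the inequality $2g\delta\le1/(50s^2)$.

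In the next two subsections we rescale the cube to $[-2,2]^d$. We assume that $d$ exceeds a large absolute constant $d_0$, and we take $\tau=\exp(-\sqrt{\log d})$.

\subsection{A private output locates the data along a hidden line}
Consider the density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Its extension by zero is $C^1$ on $\R$. Let $\psi(x)=-p'(x)/p(x)=\pi\tan(\pi x/2)$. For $x\sim p$,
\begin{equation}\label{eq:moments}
\E\psi(x)=0,\qquad\E\psi(x)^2=\pi^2,\qquad\E|\psi(x)|=2,\qquad\E x\psi(x)=1 .
\end{equation}
We apply $\psi$ to vectors coordinatewise.

Let $a,v,z_1,\dots,z_s\in\R^d$ have independent coordinates with density $p$. Given positions $\theta\in[0,d^{1/4}]^s$, define the \emph{cluster}
\begin{equation}\label{eq:cluster}
Z_i=a+\frac{\theta_iv+\tau z_i}{\sqrt d},\qquad i=1,\dots,s.
\end{equation}
Each $Z_i$ is within Euclidean distance $\tau$ of the line $a+\R v$, and $\|Z_i-a\|_\infty\le2d^{-1/4}\le1/20$.

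Let $\cA$ be an admissible algorithm that maps $Z=(Z_1,\dots,Z_s)$ to a finitely supported probability measure $\mu$ on $[-2,2]^d$. Fix $\alpha\in(0,1]$ and let $B=\{y:\|y-a\|_\infty\le1/10\}$. We say that $\cA$ \emph{hits} the cluster if $\mu(B)\ge\alpha/2$, and \emph{misses} it otherwise. On a hit, let $Y$ be the mean of $\mu$ conditioned on $B$, and set
\[\widehat\theta=\sqrt d\,\frac{\ip Y{\psi(v)}}{\ip Y{\psi(a)}} .\]
Set $\widehat\theta=0$ on a miss or if the denominator vanishes.

The next lemma says that $\widehat\theta$ is close to the positions, relative to their own spread. The dimension does not appear in the bound.

\begin{lemma}\label{lem:locate}
Fix $\theta\in[0,d^{1/4}]^s$, $T\in[0,d^{1/4}]$ and $\Delta\ge\max\{1,\max_i|\theta_i-T|\}$. Then
\[\Prob\Big\{\cA\text{ hits the cluster and }|\widehat\theta-T|>\frac{Cs^2}{\alpha\tau}\,\Delta\Big\}\le0.05 .\]
\end{lemma}

\begin{proof}
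For $w\in\R^d$ write $\|w\|_\mu=\int|\ip yw|\,d\mu(y)$. On a hit, $|\ip Yw|\le(2/\alpha)\|w\|_\mu$. Define
\[S=\psi(v)-\frac T{\sqrt d}\,\psi(a)-\sum_{i=1}^s\frac{\theta_i-T}\tau\,\psi(z_i).\]
On a hit with a nonzero denominator,
\begin{equation}\label{eq:identity}
\widehat\theta-T=\frac{\sqrt d}{\ip Y{\psi(a)}}\Big(\ip YS+\sum_{i=1}^s\frac{\theta_i-T}\tau\ip Y{\psi(z_i)}\Big).
\end{equation}
We bound the three kinds of inner products in turn.

\emph{Step 1: the data do not predict $S$.} Fix a coordinate $j$, and let $f$ be the joint density of $(a_j,v_j,z_{1j},\dots,z_{sj})$. Moving this vector in the direction
\[e=\Big(-\frac T{\sqrt d},\ 1,\ -\frac{\theta_1-T}\tau,\ \dots,\ -\frac{\theta_s-T}\tau\Big)\]
leaves $Z_{1j},\dots,Z_{sj}$ unchanged, and $S_jf=-\partial_ef$. The integral of $\partial_ef$ over any line parallel to $e$ is zero. Hence $\E[S_j\mid Z_{1j},\dots,Z_{sj}]=0$.

Different coordinates are independent. So, given $Z$, the variables $S_j$ are independent and centered, and $S$ is independent of $\mu$. By \eqref{eq:moments}, $\E S_j^2\le3\pi^2s\Delta^2/\tau^2$. Since $|y_j|\le2$ on the support of $\mu$,
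\[\E\|S\|_\mu\le\Big(4\sum_j\E S_j^2\Big)^{1/2}\le11\sqrt{sd}\,\Delta/\tau .\]
Thus $\|S\|_\mu\le1100\sqrt{sd}\,\Delta/\tau$ except with probability $0.01$.

\emph{Step 2: privacy hides each $z_i$.} Let $\mu'$ be the output when $Z_i$ is replaced by $0$. It is independent of $z_i$, so $\E\|\psi(z_i)\|_{\mu'}\le2\pi\sqrt d$. Apply privacy conditionally on $a,v,z_1,\dots,z_s$, and then Markov's inequality:
\[\Prob\big\{\|\psi(z_i)\|_\mu>200\pi s\sqrt d\big\}\le\frac{e^{1/5}}{100s}+\frac1{50s^2}.\]
The sum of these probabilities over $i$ is less than $0.033$.

\emph{Step 3: accuracy bounds the denominator.} On a hit, $Y\in B$, so
\[\ip Y{\psi(a)}\ge\sum_{j=1}^d\Big(a_j\psi(a_j)-\frac{|\psi(a_j)|}{10}\Big).\]
The summands are independent, with mean $0.8$ and variance at most $\pi^2$. The sum is therefore at least $d/2$ except with probability $O(1/d)$.

The three exceptional events have total probability at most $0.05$. Outside them, \eqref{eq:identity} gives
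$|\widehat\theta-T|\le(4/\alpha)(1100\sqrt s+200\pi s^2)\Delta/\tau$ on a hit.
\end{proof}

\subsection{Reduction from the interior point problem}
The interval $[1,d^{1/4}]$ contains many widely separated scales, although all clusters \eqref{eq:cluster} are tiny in $\ell^\infty$. We use these scales as an ordered domain. Put
\[R=\exp(3\sqrt{\log d}),\qquad H=\lfloor\sqrt{\log d}/20\rfloor .\]
For $d\ge d_0$ we have $2R^{H+1}\le d^{1/4}$ and $\log^*H\ge\frac12\log^*d$.

\begin{lemma}\label{lem:miss}
Let $1\le s\le c_0\log^*H$ and $1/\log d\le\alpha\le1$. There is a distribution of $\theta\in[0,d^{1/4}]^s$ under which every admissible algorithm misses the cluster with probability at least $0.15$.
\end{lemma}

\begin{proof}
Draw $x\in\{1,\dots,H\}^s$ from the distribution of Lemma~\ref{lem:iplower}. Independently, draw $T$ uniformly from $[0,R^{H+1}]$ and $U_1,\dots,U_s$ uniformly from $[0,1]$. Set
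\[\theta_i=T+R^{x_i}U_i .\]
Given $\cA$, define an algorithm on input $x$ as follows. Form the cluster, run $\cA$, and return an element $\widehat x$ of $\{1,\dots,H\}$ nearest to $\log_R|\widehat\theta-T|$, with $\widehat x=1$ if $\widehat\theta=T$. For fixed $T,U,a,v,z_1,\dots,z_s$, the record $Z_i$ depends on $x_i$ alone and $\widehat x$ is a function of $\mu$. So this algorithm is admissible.

Fix $x$, and let $x_-$ and $x_+$ be its smallest and largest entries. We show that $|\widehat\theta-T|$ is rarely too large and rarely too small.

Since $d\ge d_0$, we have $Cs^2/(\alpha\tau)<\sqrt R$. Apply Lemma~\ref{lem:locate} conditionally on $T$ and $U$, with $\Delta=R^{x_+}$. This gives
\begin{equation}\label{eq:large}
\Prob\{\text{hit and }|\widehat\theta-T|\ge R^{x_++1/2}\}\le0.05 .
\end{equation}

Next let $w=R^{x_--1/2}$ and $0\le\eta\le150w$. Replacing $T$ by $T+\eta$ and each $U_i$ by $U_i-\eta R^{-x_i}$ leaves $\theta$ unchanged. This translation moves the uniform law of $(T,U)$ by at most
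\[(s+1)\eta R^{-x_-}\le150(s+1)/\sqrt R\le0.02\]
in total variation. Hence the laws of $(T,\theta)$ and $(T+\eta,\theta)$ differ by at most $0.02$. The conditional law of $\widehat\theta$ given $(T,\theta)$ depends only on $\theta$. Therefore
\[\Prob\{|\widehat\theta-T|\le w\}\le\Prob\{|\widehat\theta-T-\eta|\le w\}+0.02 .\]
The events on the right are disjoint for the $50$ values $\eta=0,3w,\dots,147w$. Averaging over them yields
\begin{equation}\label{eq:small}
\Prob\{|\widehat\theta-T|\le R^{x_--1/2}\}\le0.04 .
\end{equation}

On a hit outside the events in \eqref{eq:large} and \eqref{eq:small}, we have $x_-\le\widehat x\le x_+$. Averaging over $x$ and using Lemma~\ref{lem:iplower}, we obtain $\Prob\{\text{hit}\}-0.09<3/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The terms that do not involve $d$ come from a standard argument, which we include for completeness.

\begin{lemma}\label{lem:separated}
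Let $A\subset\Omega$ be a finite set of at least $100\e n$ points with mutual $\ell^\infty$ distances at least $\gamma$. Then $\E W_1(\mu_\bX,\mu_{\cM(\bX)})\ge\gamma/16$ for some $\bX\in A^n$.
\end{lemma}

\begin{proof}
Draw $s=\lfloor n/g\rfloor$ independent uniform points $\xi_i\in A$. Copy each $g$ times and pad with a fixed point of $A$. Let $\mu$ be the output measure, and let $B_i$ be the open ball of radius $\gamma/2$ around $\xi_i$. If the copies of $\xi_i$ are replaced by a fixed point, the expected output mass of $B_i$ is at most $1/|A|$. By admissibility and Markov's inequality,
\[\Prob\Big\{\mu(B_i)\ge\frac g{2n}\Big\}\le e^{1/5}\frac{2n}{g|A|}+\frac1{50}<\frac12 .\]
When $\mu(B_i)<g/(2n)$, any coupling moves half the mass of the $i$th block by at least $\gamma/2$. Since $sg\ge n/2$, the expected cost is at least $\gamma/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
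The function $\cR_k(\tau)$ is nondecreasing in $k$ and $\tau$. By \eqref{eq:EY}, a dataset in $[-2,2]^d$ within Euclidean distance $\tau$ of a $k$-dimensional affine subspace has $\tau_k\le\tau$ after rescaling to $\Omega$. The rescaling divides $W_1$ by $4$.

(a) If $c$ is small, then $2\le\e n\le c\log^*d$ implies $d\ge d_0$ and $s:=\lceil n/g\rceil\le20\e n\le c_0\log^*H$. Draw one cluster as in Lemma~\ref{lem:miss}, with $\alpha=1$. Fill all $n$ positions with copies of its points, using each at most $g$ times. With probability at least $0.15$ the cluster is missed, and then half of the mass must move by at least $1/20$.

(b) Apply Lemma~\ref{lem:separated} to a grid with $\lceil(100\e n)^{1/k}\rceil$ points per side in a $k$-dimensional face of $\Omega$. This gives $\cR_k(0)\gtrsim(\e n)^{-1/k}$. If $d\ge100\e n$, apply it also to $\{\tau e_1/2,\dots,\tau e_d/2\}$, where the $e_j$ are the standard basis vectors. Every dataset on this set has $\tau_k\le\tau$, so $\cR_k(\tau)\gtrsim\tau$.

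It remains to prove $\cR_k(\tau)\gtrsim\min\{1,k\log^*d/(\e n)\}$. If $d<d_0$ or $\e n>(\log^*d)^4$, this follows from the bound $(\e n)^{-1/k}$. Indeed, that bound is a constant when $k\ge\log(\e n)$, and otherwise $k\log^*d/(\e n)\lesssim(\e n)^{-1/2}$. In the remaining case, let
\[s=\min\{\lfloor c_0\log^*H\rfloor,\lfloor n/g\rfloor\},\qquad h=\min\{\lfloor k/2\rfloor,\lfloor n/(sg)\rfloor\},\qquad\alpha=sg/n .\]
Then $s,h\ge1$ and $\alpha\ge1/(10\e n)\ge1/\log d$.

Draw $h$ independent clusters as in Lemma~\ref{lem:miss}. Copy every point $g$ times and pad with the origin. The dataset is within distance $\tau$ of a subspace of dimension at most $2h\le k$. Viewed as a function of one cluster, with the others treated as internal randomness, $\cM$ is admissible. So each cluster is missed with probability at least $0.15$. A cluster carries mass $\alpha$, and on a miss any coupling moves half of this mass by at least $1/20$. Summing over the clusters,
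\[\cR_k(\tau)\gtrsim h\alpha\gtrsim\min\Big\{1,\frac{k\log^*d}{\e n}\Big\}.\qedhere\]
\end{proof}

\section{Private linear subspace}\label{sec:subspace}

We return to the cube $\Omega$ and to the parameters of Theorem~\ref{thm:upper}. The goal of this section is the following replacement for private PCA.

\begin{proposition}\label{prop:subspace}
There is a $(3\e/4,\delta)$-DP algorithm that outputs a linear subspace $\widehat V$ of dimension at most $r=2k+2$ with
\[\E\frac1n\sum_{i=1}^n\dist_\infty(X_i,\widehat V)\lesssim\tau_k(\bX)+\frac{C^k\Lambda}{\e n}.\]
\end{proposition}

Let $L=\log(n/\delta)$. With a sufficiently large constant $C$, set
\begin{gather*}
t=\lceil CrL/\e\rceil,\qquad\kappa=\lceil Ctr\log n\rceil,\qquad\lambda=24r^24^r\e^{-1}\log n,\\
D=\lceil r(4^r\kappa+3\lambda)+Cr^2\Lambda/\e\rceil,\qquad q=2\cdot32^rD .
\end{gather*}
Then $rq\le C^k\Lambda/\e$ for a larger $C$. Every point of $\Omega$ is within $\ell^\infty$ distance $1$ of every linear subspace. So we may assume $n\ge2rq$, and output $\{0\}$ otherwise. For the same reason we may ignore events of probability $O(1/n)$. To \emph{abort} means to output $\{0\}$.

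\subsection{Gaussian sketch}\label{sec:sketch}
Let $G$ be an $(r-1)\times d$ standard Gaussian matrix. Abort if $\sum_{a,b}|G_{ab}|>nrd$, which has probability at most $1/n$. Put
\[u_i=(1,\lfloor nGX_i\rfloor)\in\mathbb Z^r .\]
Unless we have aborted, $\|u_i\|_\infty\le Q:=n^2rd$. The matrix $G$ is public, but the $u_i$ are not released.

\begin{lemma}\label{lem:sketch}
There is a $d\times r$ matrix $\Phi$, depending on $\bX$ and $G$, such that $\rho_0=(\frac1n\sum_i\|X_i-\Phi u_i\|_2^2)^{1/2}$ satisfies $\E\rho_0\le\sqrt2\,\tau_k(\bX)+\sqrt r/n$.
\end{lemma}

\begin{proof}
We follow \cite{HMT}. By \eqref{eq:EY}, we can write $X_i=x_0+Vy_i+z_i$, where $V$ has $k$ orthonormal columns, $V^{\mathsf T}z_i=0$ and $\frac1n\sum_i\|z_i\|_2^2\le\tau_k(\bX)^2$. The matrix $GV$ is a $(2k+1)\times k$ standard Gaussian matrix, independent of the vectors $Gz_i$. The mean of the inverse Wishart distribution gives $\E\|(GV)^\dagger\|_F^2=1$. Define
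\[\Phi(w_0,w)=w_0x_0+V(GV)^\dagger(w/n-w_0Gx_0).\]
Then $\Phi u_i-X_i=V(GV)^\dagger(Gz_i+e_i)-z_i$, where the rounding error satisfies $\|e_i\|_2\le\sqrt r/n$. Also $\E\|V(GV)^\dagger Gz_i-z_i\|_2^2=2\|z_i\|_2^2$. The triangle inequality completes the proof.
\end{proof}

\subsection{Private anchors}\label{sec:anchors}
The sketched points may have a different unknown scale in each direction. We now find private coordinates adapted to them. This is the only step whose error depends on $d$.

\begin{lemma}\label{lem:deep}
There is an $(\e/(4r),\delta/(2r))$-DP algorithm that takes a multiset of $q$ points of $\{-Q,\dots,Q\}^r$ and outputs a point $p$. With probability at least $1-2r/n^3$, this point lies in the convex hull of each of $D$ disjoint parts of the input.
\end{lemma}

\begin{proof}
Let $q_l=q/32^l$. After round $l$ we hold a list of $q_l$ slots, each empty or containing a point. The initial list is the input in random order. Round $l=1,\dots,r$ has two steps.
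\begin{enumerate}
\item Sort the slots by $l$th coordinate. Empty slots are given the value $Q$ and placed last. Apply Lemma~\ref{lem:ipupper} to the values with ranks in $(q_{l-1}/8,\,3q_{l-1}/8]$, with privacy $(\e/(4r^2),\delta/(2r^2))$ and $\beta=n^{-3}$. Release the result as the coordinate $p^{(l)}$.
\item Send each old slot to one of $q_l$ new slots, independently and uniformly. Suppose a new slot receives a point with $l$th coordinate at most $p^{(l)}$ and a point with $l$th coordinate at least $p^{(l)}$, possibly the same point. Then it takes the first such pair and stores a convex combination with $l$th coordinate $p^{(l)}$, using an endpoint if possible. Otherwise it is empty.
\end{enumerate}

We first specify the domain in step (1). Each round uses a bounded number of arithmetic operations per coordinate. By induction, the coordinates in round $l$ lie in the public finite set of rationals in $[-Q,Q]$ with denominator at most $Q_l=Q^{C^l}$. We take this set as the domain. The iterated logarithm of its size is $O(\log^*(nd))$, because $r\le n$. Our standing assumption also gives $\log^*(nd)\le n$. So Lemma~\ref{lem:ipupper} requires $O(r^2\Lambda/\e)$ values, and we supply at least $D$.

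For privacy, couple the initial orders of two neighboring inputs so that they differ in one slot. Fix the random assignments and the earlier releases. Every later list then differs in at most one slot, so the multiset used in step (1) changes by at most one replacement. Composition over the rounds gives the claim.

For accuracy, we show that at least half of the slots are nonempty after each round. Suppose this holds before round $l$ and that step (1) succeeds. Then at least $q_{l-1}/8=4q_l$ stored points have $l$th coordinate at most $p^{(l)}$, and at least as many have it at least $p^{(l)}$. Each new slot is empty with probability at most $2e^{-4}<0.04$. Changing one assignment changes the number of empty slots by at most one. By McDiarmid's inequality, more than half are empty with probability at most $e^{-cq_l}\le n^{-3}$.

After round $l$, all stored points have first coordinates $p^{(1)},\dots,p^{(l)}$, and they are convex combinations of disjoint parts of the input. After round $r$ there are at least $q_r/2=D$ of them, and all equal $p$.
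\end{proof}

We use these points as pivots in Gaussian elimination. Start with $E_1=I_r$ and $K_1=\R^r$. For $j=1,\dots,r$, let $\phi_j(u)=(E_ju)_j$ and proceed as follows.
\begin{enumerate}
\item Among the $u_i\in K_j$, select the $q$ with the largest $|\phi_j(u_i)|$. Break ties by index, and pad with zero vectors if there are too few. Change the signs of the selected vectors so that $\phi_j\ge0$ on all of them.
\item Apply Lemma~\ref{lem:deep} to these vectors to obtain the \emph{anchor} $p_j$.
\item Let $w_j(u)=\phi_j(u)/\phi_j(p_j)$, or $w_j=0$ if $\phi_j(p_j)=0$. Set
\[E_{j+1}u=E_ju-w_j(u)E_jp_j,\qquad K_{j+1}=\{u\in K_j:|\phi_j(u)|\le|\phi_j(p_j)|\}.\]
\end{enumerate}
Let $P$ be the $r\times r$ matrix with columns $p_1,\dots,p_r$.

\begin{lemma}\label{lem:anchors}
The matrix $P$ is $(\e/4,\delta/2)$-DP. With probability at least $1-2/n$, the following hold.
\begin{enumerate}
\item[(i)] For all but $rq$ indices $i$, we have $u_i=Pc$ for some $c$ with $\|c\|_1\le2^r$.
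\item[(ii)] For every $\zeta\in\R^r$, at least $D$ indices satisfy $|\ip\zeta{u_i}|\ge\|P^{\mathsf T}\zeta\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the earlier anchors, replacing a record changes the selected multiset by at most one replacement. Privacy follows by composition.

Suppose all $r$ calls to Lemma~\ref{lem:deep} succeed. The set $K_j$ is convex and symmetric, so $p_j\in K_j$. Moreover, $\phi_j(p_j)$ is at least the smallest selected value of $|\phi_j|$. Hence every unselected $u_i\in K_j$ lies in $K_{j+1}$. At most $q$ records are lost in each step, and padding never occurs.

We claim that for $u\in K_j$, the first $j-1$ coordinates of $E_ju$ vanish, and $u-E_ju=Pc$ with $\|c\|_1\le2^{j-1}-1$. This is trivial for $j=1$. If $u\in K_{j+1}$, then $|w_j(u)|\le1$ and $\phi_j(u)=w_j(u)\phi_j(p_j)$. Applying the claim to $u$ and $p_j$, we see that the first $j$ coordinates of $E_{j+1}u$ vanish. Furthermore,
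\[u-E_{j+1}u=(u-E_ju)+w_j(u)p_j-w_j(u)(p_j-E_jp_j)\]
has coefficients of total size at most $2(2^{j-1}-1)+1=2^j-1$. This proves the claim, and the case $j=r+1$ gives (i).

For (ii), choose $j$ maximizing $|\ip\zeta{p_j}|$. Each of the $D$ disjoint parts whose convex hull contains $p_j$ has a point $\pm u_i$ with $|\ip\zeta{u_i}|\ge|\ip\zeta{p_j}|$.
\end{proof}

\subsection{Averaging with bounded noise}\label{sec:average}
Gaussian noise would cost a factor $\sqrt{\log d}$ in the $\ell^\infty$ norm. We avoid it with a variant of the mechanism of \cite{DK}.

\begin{lemma}\label{lem:noise}
Let $m\ge2$ be even with $2^{1-m}\le\delta$. Let $\xi$ have any finite number of independent coordinates, each with density proportional to $(1-x^2)^{2m}$ on $[-1,1]$. If $\|v\|_2\le\Delta:=\e/(20m)$, then $\Prob\{\xi\in S\}\le e^\e\,\Prob\{\xi-v\in S\}+\delta$ for every measurable $S$.
\end{lemma}

\begin{proof}
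Let $\varphi(x)=-\log(1-x^2)$. It suffices to show that the log-likelihood ratio $2m\sum_j(\varphi(\xi_j+v_j)-\varphi(\xi_j))$ is defined and at most $\e$ with probability at least $1-\delta$.

The variable $\varphi'(\xi_j)=2\xi_j/(1-\xi_j^2)$ is symmetric, and $\xi_j^2\sim\mathrm{Beta}(\frac12,2m+1)$. For integers $s\le m/2$,
\[\E\varphi'(\xi_j)^{2s}=4^s\,\frac{\Gamma(s+\frac12)}{\Gamma(\frac12)}\,\frac{\Gamma(2m+1-2s)}{\Gamma(2m+1)}\,\frac{\Gamma(2m+\frac32)}{\Gamma(2m+\frac32-s)}\le(2s-1)!!\Big(\frac6m\Big)^s.\]
Here we bounded the last two ratios by $m^{-2s}$ and $(3m)^s$. The right side is the corresponding moment of $N(0,6/m)$. Expanding the $m$th power and comparing term by term gives $\E(\sum_jv_j\varphi'(\xi_j))^m\le(6\Delta^2)^{m/2}$. So $\sum_jv_j\varphi'(\xi_j)\le5\Delta$ except with probability $2^{-m}$.

Next, $(1-x^2)^2\ge(1-2x^2)_+$ implies $\int_{-1}^1(1-x^2)^{2m}dx\ge2^{-1/2}\int_{-1}^1(1-x^2)^mdx$. Therefore $\E(1-|\xi_j|)^{-m}\le2^{m+1}$. By Minkowski's inequality, $W=\sum_jv_j^2(1-|\xi_j|)^{-2}$ has $L^{m/2}$ norm at most $8\Delta^2$. So $W\le32\Delta^2$ except with probability $2^{-m}$.

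On this event $|v_j|\le(1-|\xi_j|)/2$ for all $j$, since $\Delta\le1/40$. Taylor's theorem and $\varphi''(x)\le2(1-|x|)^{-2}$ now bound the log-likelihood ratio by $2m(5\Delta+4W)\le20m\Delta=\e$.
\end{proof}

We combine this with the weighted average of \cite{AL,FC}.

\begin{lemma}\label{lem:average}
There is an $(\e/4,\delta/2)$-DP algorithm on $t$ vectors $b_1,\dots,b_t$ of any finite dimension with the following property. Suppose that $\frac1t\sum_\ell\|b_\ell-b\|_2^2\le\rho^2$ for some $b$ and some $\rho\in[1/n,3]$, both unknown to the algorithm. Then, with probability at least $1-1/n$, the output equals $b+y+\xi$ with $\|y\|_2\le12\rho$ and $\|\xi\|_\infty\lesssim\rho/r$.
\end{lemma}

\begin{proof}
Let $f_\ell(R)$ be the fraction of inputs within Euclidean distance $R$ of $b_\ell$, and let $f(R)=\frac1t\sum_\ell f_\ell(R)$. The query $f(R)$ has sensitivity at most $2/t$. Run AboveThreshold with privacy $\e/8$ and threshold $0.85$ on the increasing radii $R=2^j/n$, $0\le j\le\lceil\log_2(30n)\rceil$. By the choice of $t$, its judgments are correct up to $0.05$ except with probability $\delta/(4n)$.

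If no radius is accepted, output $0$. If $R$ is accepted, let $\bar b$ be the average of the $b_\ell$ with weights $(f_\ell(R)-0.6)_+$, or $0$ if all weights vanish. Output $\bar b+\xi$. Here $\xi$ is the noise of Lemma~\ref{lem:noise} for the parameters $(\e/8,\delta/4)$, scaled to hide shifts of length $20R/t$. Thus $\|\xi\|_\infty\lesssim RL/(\e t)\lesssim R/r$ always.

\emph{Privacy.} Take two neighboring inputs and a radius with $f(R)\ge0.8$ for the first. In either input, a point of positive weight is within $R$ of more than half of the $t-1$ common points. So all these points together have diameter at most $2R$. The two weighted point measures differ by at most $2$ in $\ell^1$, and the first has mass at least $0.2t$. After normalization they differ by at most $20/t$ in $\ell^1$, so their means differ by at most $20R/t$. For such a radius the two outputs satisfy the $(\e/8,\delta/4)$ privacy inequality. On the first input, a radius with $f(R)<0.8$ is accepted with probability at most $\delta/4$. Summing over the outcomes of AboveThreshold proves privacy.

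\emph{Accuracy.} The average of $\|b_\ell-b_{\ell'}\|_2^2$ over all pairs is at most $2\rho^2$. Hence $f(R)\ge0.92$ for $R\ge5\rho$. With the stated probability, a radius $R\le10\rho$ with $f(R)\ge0.8$ is accepted. At least three quarters of the inputs are within $2\rho$ of $b$, and every point of positive weight is within $R$ of one of them. Therefore $\|\bar b-b\|_2\le12\rho$.
\end{proof}

\subsection{Private regression}\label{sec:regression}
Call $i$ \emph{regular} if $u_i$ is in the range of $P$ and $\|P^\dagger u_i\|_2\le2^r$. Put $c_i=P^\dagger u_i$ for regular $i$, and $c_i=0$ otherwise. The remaining steps are as follows.
\begin{enumerate}
\item Let $\Sigma=\sum_ic_ic_i^{\mathsf T}$. Release $\widehat\Sigma=\Sigma+A+2\lambda I$, where $A$ is symmetric with independent $\Lap(8r4^r/\e)$ entries on and above the diagonal. Abort unless $\widehat\Sigma\succ0$.
\item Assign the indices independently and uniformly to groups $I_1,\dots,I_t$. Let $\Phi_\ell$ be the $d\times r$ matrix minimizing $\sum_{i\in I_\ell}\|X_i-\Phi_\ell u_i\|_2^2$, taking the one of least norm if there are several. Irregular records are included here. Put $B_\ell=\Phi_\ell P\widehat\Sigma^{1/2}/\sqrt n$.
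\item Apply Lemma~\ref{lem:average} to $B_1,\dots,B_t$, viewed as vectors in $\R^{dr}$, to obtain $\widehat B$. Output its column span $\widehat V$.
\end{enumerate}

The anchors guarantee that every group has enough information in every relevant direction.

\begin{lemma}\label{lem:groups}
Fix $G$ and $P$ such that Lemma~\ref{lem:anchors}(ii) holds. With probability at least $1-2/n$, we have $\widehat\Sigma\succ\Sigma$ and
\[P\widehat\Sigma P^{\mathsf T}\preceq4t\sum_{i\in I_\ell}u_iu_i^{\mathsf T}\qquad\text{for all }\ell .\]
\end{lemma}

\begin{proof}
A union bound over the entries gives $\|A\|\le\lambda$ with probability at least $1-1/n$. Then $\Sigma+\lambda I\preceq\widehat\Sigma\preceq\Sigma+3\lambda I$.

A set of the form $\{i:|\ip\zeta{u_i}|\ge y\}$ is cut out by a union of two halfspaces. By the Sauer--Shelah lemma, there are at most $(n+1)^{2r+2}$ such sets. By Chernoff's inequality, except with probability $t(n+1)^{2r+2}e^{-\kappa/(8t)}\le1/n$, every group contains at least a $1/(2t)$ fraction of every such set of size at least $\kappa$. Assume both events.

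Fix $\zeta$. Let $y_i=|\ip\zeta{u_i}|$ and $b=\|P^{\mathsf T}\zeta\|_\infty$. Let $y_*$ be the $\kappa$th largest $y_i$, and put $W=\sum_i\min(y_i,y_*)^2$. Integrating over level sets,
\[\sum_{i\in I_\ell}y_i^2\ge\int_0^{y_*}2y\,\#\{i\in I_\ell:y_i\ge y\}\,dy\ge\frac W{2t}.\]
Since $D\ge\kappa$, Lemma~\ref{lem:anchors}(ii) gives $y_*\ge b$ and $W\ge Db^2$. A regular index has $y_i^2\le r4^rb^2$, and fewer than $\kappa$ indices have $y_i>y_*$. Therefore
\[\zeta^{\mathsf T}P\widehat\Sigma P^{\mathsf T}\zeta\le\sum_{i\text{ regular}}y_i^2+3\lambda rb^2\le W+r(4^r\kappa+3\lambda)b^2\le2W .\]
The two displays prove the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subspace}]
Fix $G$ and the groups, which are independent of the data. The anchors cost $(\e/4,\delta/2)$. Given $P$, the matrix $\Sigma$ has $\ell^1$ sensitivity at most $2r4^r$, so $\widehat\Sigma$ costs $\e/4$. Given $P$ and $\widehat\Sigma$, one record affects only one $B_\ell$, so $\widehat B$ costs $(\e/4,\delta/2)$. This proves privacy.

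For accuracy, condition on $G$ and take $\Phi,\rho_0$ from Lemma~\ref{lem:sketch}. We show that, with probability $1-O(1/n)$,
\begin{equation}\label{eq:goal}
\frac1n\sum_i\dist_\infty(X_i,\widehat V)\lesssim\rho_0+\frac{rq}n .
\end{equation}
This is trivial if $\rho_0>1$. Otherwise, assume the conclusions of Lemmas~\ref{lem:anchors} and~\ref{lem:groups}, and put $B=\Phi P\widehat\Sigma^{1/2}/\sqrt n$. By Lemma~\ref{lem:groups} and the Pythagorean identity for least squares,
\[\|B_\ell-B\|_F^2\le\frac{4t}n\sum_{i\in I_\ell}\|(\Phi_\ell-\Phi)u_i\|_2^2\le\frac{4t}n\sum_{i\in I_\ell}\|X_i-\Phi u_i\|_2^2 .\]
Thus $\frac1t\sum_\ell\|B_\ell-B\|_F^2\le4\rho_0^2$. Apply Lemma~\ref{lem:average} with $\rho=2\rho_0+1/n$. It gives $\widehat B=B+\Gamma+\Xi$, where $\|\Gamma\|_F\le12\rho$ and all entries of $\Xi$ are $O(\rho/r)$.

Let $h_i=\sqrt n\,\widehat\Sigma^{-1/2}c_i$. Then $\frac1n\sum_ih_ih_i^{\mathsf T}\preceq I$, which implies
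\[\frac1n\sum_i\|\Gamma h_i\|_2\le\|\Gamma\|_F,\qquad\frac1n\sum_i\|h_i\|_1\le r .\]
For regular $i$ we have $Bh_i=\Phi u_i$, and so
\[\dist_\infty(X_i,\widehat V)\le\|X_i-\widehat Bh_i\|_\infty\le\|X_i-\Phi u_i\|_2+\|\Gamma h_i\|_2+\frac{C\rho}r\|h_i\|_1 .\]
The regular indices thus contribute $O(\rho)$ to \eqref{eq:goal}. By Lemma~\ref{lem:anchors}(i), the others contribute at most $rq/n$. This proves \eqref{eq:goal}. Taking expectations and using Lemma~\ref{lem:sketch} finishes the proof.
\end{proof}

\section{Synthetic data subroutine}\label{sec:tree}

The subspace $\widehat V$ may have dimension $2k+2$, while we want the exponent $1/k$. We recover it by discarding the branches of a tree that carry little mass.

\begin{proposition}\label{prop:tree}
Let $V\subset\R^d$ be a public linear subspace of dimension at most $r=2k+2$. There is an $\e/4$-DP algorithm with output $\bY\in\Omega^n$ such that, for every $\bX\in\Omega^n$ and every affine subspace $F$ of dimension at most $k$,
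\[\E W_1(\mu_\bX,\mu_\bY)\lesssim\frac1n\sum_{i=1}^nf_i+\omega_k(\e n),\qquad f_i=\dist_\infty(X_i,V)+\dist_\infty(X_i,F).\]
\end{proposition}

\begin{proof}
All distances in this proof are in $\ell^\infty$. The depth $J\ge1$ is chosen at the end.

\emph{The tree.} Let $\cN_{J+1}$ be a finite $2^{-J}$-net of $V\cap[-2,2]^d$. For $j=J,\dots,1$, let $\cN_j$ be a maximal $2^{-j}$-separated subset of $\cN_{j+1}$. The nodes at level $j\le J$ are the points of $\cN_j$, and the root, at level $0$, is the origin. Join each node to a nearest node of the previous level. An edge into level $j$ has length at most $4\cdot2^{-j}$, and at most $2\cdot2^{-j}$ if $j\ge2$. By the volume bound, each node has at most $9^r$ children.

Assign each $X_i$ to a nearest leaf, and let $n_v$ be the number of records assigned to leaves below $v$. A point of $V$ nearest to $X_i$ lies in $[-2,2]^d$. So the level-$j$ node containing $X_i$ is within $\dist_\infty(X_i,V)+2\cdot2^{-j}$ of $X_i$.

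\emph{The algorithm.} Let
\[A_J=\sum_{j=1}^J2^{j(k-1)/2},\qquad b_j=\frac{8A_J}{\e\,2^{j(k-1)/2}},\qquad T_j=6rb_j .\]
For each node at level $j\geq1$, compute $n_v+\xi_v$ with independent $\xi_v\sim\Lap(b_j)$. This costs $\sum_j2/b_j=\e/4$, and the rest is post-processing. Declare the root \emph{active}. A node at level $j$ is active if its parent is active and $n_v+\xi_v\ge T_j$. Put $\widehat n_v=n_v+\xi_v$ for active nodes and $\widehat n_v=0$ otherwise. Place $n$ points on the leaves so that their counts $n_v'$ minimize $\sum_{j=1}^J2^{-j}\sum_{v\in\cN_j}|n'_v-\widehat n_v|$. Clip these points coordinatewise to $[0,1]$ to get $\bY$.

Clipping does not increase distances to points of $\Omega$. Transporting mass along the edges and using the minimality of $n'$, we obtain
\begin{equation}\label{eq:transport}
W_1(\mu_\bX,\mu_\bY)\lesssim\frac1n\sum_if_i+2^{-J}+\frac1n\sum_{j=1}^J2^{-j}\sum_{v\in\cN_j}|n_v-\widehat n_v| .
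\end{equation}

\emph{Few nodes carry most records.} Let $U_j=\sum_{v\in\cN_j}\min(n_v,T_j)$. If $f_i\le2^{-j}$, the level-$j$ node containing $X_i$ is within $3\cdot2^{-j}$ of $F\cap[-1,2]^d$. This set can be covered by $(7\cdot2^j)^k$ balls of radius $2^{-j}$. Each concentric ball of radius $4\cdot2^{-j}$ contains at most $17^r$ points of $\cN_j$. Hence $U_j\le17^r(7\cdot2^j)^kT_j+\#\{i:f_i>2^{-j}\}$. It follows that, for an absolute constant $C_1$,
\begin{equation}\label{eq:U}
T_1+\sum_{j=1}^J2^{-j}U_j\le\frac{C_1^kA_J^2}\e+2\sum_if_i .
\end{equation}

\emph{Active nodes.} Call $v\in\cN_j$ \emph{heavy} if $n_v\ge T_j/2$, and \emph{light} otherwise. There are at most $2U_j/T_j$ heavy nodes. A light child of an active node becomes active only if $\xi_v>T_j/2$. We have
\[\Prob\{\xi_v>T_j/2\}\le e^{-3r},\qquad\E\big[\xi_v\mathbf 1_{\{\xi_v>T_j/2\}}\big]\le T_je^{-3r},\qquad9^re^{-3r}\le\tfrac12 .\]
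Let $a_j$ be $T_j$ times the expected number of active nodes at level $j$, and let $a_0=T_1$. The thresholds $T_j$ are nonincreasing, and $\xi_v$ is independent of the status of its parent. Therefore
\[a_j\le2U_j+\tfrac12a_{j-1},\qquad\E\sum_{v\in\cN_j\text{ active}}|\xi_v|\le2U_j+\tfrac12a_{j-1}.\]

\emph{Inactive nodes.} A record in an inactive node at level $j$ belongs to a node $v$ at some level $l\le j$ with $n_v+\xi_v<T_l$. We have
\[n_v\,\Prob\{n_v+\xi_v<T_l\}\le2\min(n_v,T_l).\]
This is clear for $n_v\le2T_l$, and otherwise the left side is at most $\frac12n_ve^{-n_v/(2b_l)}\le b_l$. So the expected number of records in inactive nodes at level $j$ is at most $2\sum_{l\le j}U_l$.

Sum the bounds for active and inactive nodes with weights $2^{-j}$. The expected double sum in \eqref{eq:transport} is then at most a constant times the left side of \eqref{eq:U}. Thus
\[\E W_1(\mu_\bX,\mu_\bY)\lesssim\frac1n\sum_if_i+2^{-J}+\frac{C_1^kA_J^2}{\e n}.\]
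For $k=1$ we have $A_J=J$, and we take $J=\lceil\log_2(\e n)\rceil$. For $k\ge2$ we have $A_J^2\le12\cdot2^{J(k-1)}$, and we take the largest $J$ with $(C_12^J)^k\le\e n$. The last two terms are then $O((\e n)^{-1/k})$. If there is no such $J\ge1$, then $(\e n)^{-1/k}\ge1/(2C_1)$ and any fixed output suffices.
\end{proof}

\section{Privacy and accuracy of Algorithm~\ref{alg:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $n<2rq$, the bound is trivial and we output a fixed dataset. Otherwise, compute $\widehat V$ by Proposition~\ref{prop:subspace} and apply Proposition~\ref{prop:tree} with $V=\widehat V$. The composition is $(\e,\delta)$-DP. For the minimizer $F$ in \eqref{eq:EY}, the Cauchy--Schwarz inequality gives $\frac1n\sum_i\dist_\infty(X_i,F)\le\tau_k(\bX)$. The two propositions now yield \eqref{eq:upper}.

We check the running time. Since $n\ge q\ge32^r$, any factor $2^{O(r)}$ is polynomial in $n$. In particular, the rationals in Lemma~\ref{lem:deep} have polynomial length. Their domain embeds in the integers by the strictly increasing map $x\mapsto\lfloor Q_l^2x\rfloor$. An integer interior point $a$ is decoded as the least element of the domain that is at least $a/Q_l^2$, which is found by continued fractions. The rest of Section~\ref{sec:subspace} consists of sorting and linear algebra.

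In Section~\ref{sec:tree}, an optimal net has at most $(C2^J)^r=n^{O(1)}$ points. By \cite{Da}, a net of a convex body in an $r$-dimensional normed space can be computed in time $2^{O(r)}$ times the size of an optimal net, up to polynomial factors. The counts $n_v'$ are found by dynamic programming on the tree.
\end{proof}

\section{A dimension-free bound when $\tau=0$}\label{sec:exact}

The perturbations $z_i$ in \eqref{eq:cluster} cannot be dispensed with. The following proposition adapts the observation of \cite{SS} that exact subspaces are stable, using the propose-test-release method \cite{DL}.

\begin{proposition}\label{prop:exact}
For $0<\e\le1$, $0<\delta<1$ and every $d\geq k$,
\[\cR_k(0)\lesssim\omega_k(\e n)+\frac{C^k\log(n/\delta)}{\e n}.\]
\end{proposition}

\begin{proof}
For $0\le j\le k$, let $F_j$ be an affine subspace of dimension at most $j$ that misses the fewest records, and let $m_j$ be the number it misses. Put $F_{-1}=\emptyset$ and $m_{-1}=n$. The quantity $\gamma_j=m_{j-1}-2m_j$ has sensitivity at most $3$.

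If $\gamma_j>2$, every neighboring dataset has the same $F_j$. Indeed, its optimizer misses at most $m_j+2$ records of $\bX$. If the two subspaces differed, their intersection would have dimension at most $j-1$ and would miss at most $2m_j+2$ records.

Let $b=6(k+1)/\e$ and $\Delta=2+b\log(n(k+1)/\delta)$. For each $j$, release $F_j$ if $\gamma_j+\Lap(b)>\Delta$. When $\gamma_j\le2$ this has probability at most $\delta/(k+1)$. So the releases together are $(\e/2,\delta)$-DP.

Let $j$ be the largest released index, or $-1$ if there is none. With probability at least $1-1/n$, all noise variables are at most $\Delta$ in absolute value. Then $m_{l-1}\le2m_l+2\Delta$ for all $l>j$. If $\tau_k(\bX)=0$, then $m_k=0$, and hence $m_j\le2^{k+2}\Delta$. Apply Proposition~\ref{prop:tree} with $V$ equal to the linear span of $F_j$.
\end{proof}

\section{Conclusion}
With $\delta>0$, the polynomial factors of $d$ in the bound of He, Strohmer, Vershynin and Zhu can be replaced by one additive term proportional to $\log^*d$. No algorithm can remove that dependence for data near a subspace, although it is absent for data exactly on one.

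Our bounds do not match in the other parameters of this term. Its coefficient lies between $k$ and $C^k$, and the upper bound has extra logarithmic factors in $n/\delta$. For $k=1$ we proved that $\e n\gtrsim\log^*d$ is necessary, but not that a term $\log^*d/(\e n)$ persists for larger $n$. It would also be interesting to know whether the dimension costs only $\log^*d$ for data near an algebraic variety of bounded degree.

\begin{thebibliography}{99}

\bibitem{AL} H. Ashtiani and C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. In \emph{COLT}, 2022.

\bibitem{BMNS} A. Beimel, S. Moran, K. Nissim, and U. Stemmer. Private center points and learning of halfspaces. In \emph{COLT}, 2019.

\bibitem{BSV} M. Boedihardjo, T. Strohmer, and R. Vershynin. Private measures, random walks, and synthetic data. \emph{Probability Theory and Related Fields}, 2024.

\bibitem{BNSV} M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015. arXiv:1504.07553.

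\bibitem{BUV} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem{CWZ} T. T. Cai, Y. Wang, and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

\bibitem{CLNSS} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os, and U. Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. In \emph{STOC}, 2023. arXiv:2211.06387.

\bibitem{Da} D. Dadush. A deterministic polynomial space construction for $\e$-nets under any norm. Preprint, 2013.

\bibitem{DK} Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. In \emph{COLT}, 2022. arXiv:2012.03817.

\bibitem{DHZ} R. Ding, Y. He, and Y. Zhu. Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607, 2026.

\bibitem{Don} K. Donhauser, J. Lokna, A. Sanyal, M. Boedihardjo, R. H\"onig, and F. Yang. Certified private data release for sparse Lipschitz functions. In \emph{AISTATS}, 2024.

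\bibitem{DL} C. Dwork and J. Lei. Differential privacy and robust statistics. In \emph{STOC}, 2009.

\bibitem{DR} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem{GLSUZ} R. Gaucher, E. Linder, A. Smith, J. Ullman, and L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.

\bibitem{heat} B. Ghazi, J. He, K. Kohlhoff, R. Kumar, P. Manurangsi, V. Navalpakkam, and N. Valliappan. Differentially private heatmaps. In \emph{AAAI}, 2023.

\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53(2):217--288, 2011.

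\bibitem{HT} M. Hardt and K. Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem{He} Y. He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624, 2026.

\bibitem{HSVZ} Y. He, T. Strohmer, R. Vershynin, and Y. Zhu. Differentially private low-dimensional synthetic data from high-dimensional datasets. arXiv:2305.17148, 2023.

\bibitem{HVZ} Y. He, R. Vershynin, and Y. Zhu. Algorithmically effective differentially private synthetic data. In \emph{COLT}, 2023.

\bibitem{NRS} K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem{NSV} K. Nissim, U. Stemmer, and S. Vadhan. Locating a small cluster privately. In \emph{PODS}, 2016.

\bibitem{NTY} K. Nissim, E. Tsfadia, and C. Yan. Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. Preprint, 2025.

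\bibitem{PTU} N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604, 2023.

\bibitem{SS} V. Singhal and T. Steinke. Privately learning subspaces. In \emph{NeurIPS}, 2021.

\bibitem{Ts} E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465, 2024.

\bibitem{FC} E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer. FriendlyCore: practical differentially private aggregation. In \emph{ICML}, 2022.

\bibitem{MAYA} R. Zare Moayedi, A. R. Asadi, M. H. Yassaee, and G. Aminian. Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363, 2026.

\end{thebibliography}

\end{document}
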